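# CONVEXITY AND UNDOMINATED TREATMENT RULES FOR HETEROGENEOUS POPULATIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner who uses sample data to choose treatments should first discard the dominated rules. Manski (2003) described the undominated rules for evaluating an innovation when no covariates are observed, and left the problem with covariates open. This paper shows that convexity takes over the role played there by monotonicity. Call a rule *convex* if it gives each covariate group only treatments for which one more favorable observation would most raise a fixed, strictly convex function of the sample counts. Consider an innovation with binary outcomes, a known status quo, finitely many covariate values, and random sampling from an unknown covariate distribution. At every sample size, a rule is undominated if and only if it is convex, and one linear program replaces any dominated rule by an undominated improvement. An exact characterization also holds in stratified experiments with any number of treatments and Poisson outcomes. In stratified experiments with binary outcomes, every tie-free convex rule is undominated, and every undominated rule agrees with one except at samples within two successes of a change of decision or of the edge of the sample space. It follows that, in balanced two-treatment experiments of this kind, smoothing across groups with a symmetric kernel is undominated at all sample sizes if and only if the kernel matrix is positive semidefinite. A local characterization holds for normal estimates with known variance and any finite menu of policies.

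## 1. Introduction

A planner treating a heterogeneous population must decide how far the evidence on one group should affect the treatment of another. A physician with trial data on three age groups might consider each group separately, pool all three, or pool each with its neighbors. Wald (1950) advises her to begin by discarding every *dominated* rule, one for which some other rule has at least the same expected welfare in all states of nature and more in some.

Manski (2003) carried out this step for an innovation with binary outcomes and no covariates. By a theorem of Karlin and Rubin (1956), the undominated rules are those that adopt the innovation when the number of successes passes a threshold. He observed that no comparable description was available with covariates, and so confined attention to conditional empirical success (CES) rules. Later work found minimax-regret rules (Stoye, 2009) and bounded the regret of empirical welfare maximization (Kitagawa and Tetenov, 2018) and of smoothing rules (Koch et al., 2026). To my knowledge, it has not supplied the missing description.

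This paper supplies one in several leading settings. Imagine adding to the sample one observation that favors a given treatment in a given group, and scoring the enlarged sample with a convex function. A convex rule gives the group the treatment with the highest score. The force of the definition is that the same function must serve for every group.

Section 2 defines convex rules and proves the lemma on which the finite-sample analysis rests. Section 3 contains the main result. It adds covariates, with unknown distribution, to Manski's innovation problem and shows that the undominated rules are exactly the convex ones. Rules with fractional allocations are included. Whether a rule is dominated can then be decided in time polynomial in the size of its table of decisions, even though comparing two given rules is co-NP-hard.

Section 4 turns to stratified experiments with a known covariate distribution and any number of treatments. The characterization is exact for Poisson outcomes. For binary outcomes it leaves open what happens at samples adjacent to a change of decision or to the edge of the sample space. It is nevertheless sharp enough to classify the physician's options. With two treatments and equal strata, the separate and fully pooled rules are undominated when ties go to a fixed treatment. Pooling with neighbors is dominated once each stratum has 14 subjects.

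Section 5 gives a local version of the characterization for normal estimates, allowing constraints on the menu of policies.

## 2. Convex Treatment Rules

### 2.1. The Planning Problem

There is a finite set $T$ of treatments and a finite set $X$ of covariate values, which I call *cells*. Welfare is the outcome $y(t)$. In Sections 3 and 4 the data reduce by sufficiency to a vector $s=(s_{t\xi})$ of nonnegative integers indexed by $T\times X$. The entry $s_{t\xi}$ counts the evidence favoring treatment $t$ in cell $\xi$. Write $|s|$ for the sum of the entries and $e_{t\xi}$ for the unit vectors.

A rule $z$ assigns a share $z(t,\xi,s)\ge 0$ of cell $\xi$ to treatment $t$, with $\sum_t z(t,\xi,s)=1$. Its expected welfare in state $\gamma$ is

$$(1)\qquad W(z,\gamma)=\sum_{\xi}P_\gamma(x=\xi)\sum_t E_\gamma[y(t)\mid x=\xi]\;E_\gamma[z(t,\xi,s)].$$

Nothing is lost by letting rules depend only on $s$, because a rule based on the raw data has the same expected welfare as its conditional expectation given $s$.

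### 2.2. Potentials and Traps

A function $\varphi:\mathbb R^{T\times X}\to\mathbb R$ is a *potential* for $z$ if, for all $t,\xi,s$,

$$(2)\qquad z(t,\xi,s)>0\ \Longrightarrow\ \varphi(s+e_{t\xi})\ge\varphi(s+e_{t'\xi})\quad\text{for all }t'\neq t .$$

Rule $z$ is *convex* if it has a strictly convex potential. It is a *tie-free convex rule* if it has a convex potential for which all inequalities in (2) are strict. On a finite sample space, a tie-free potential can be made strictly convex by adding a small multiple of $\|\cdot\|^2$.

Condition (2) is conveniently expressed by a directed graph. The *graph of* $z$ has the points $s+e_{t\xi}$ as vertices. It has an arc from $s+e_{t\xi}$ to $s+e_{t'\xi}$ whenever $z(t,\xi,s)>0$ and $t'\ne t$. An arc marks a share that could be transferred from $t$ to $t'$, and a potential is a function that never rises along an arc.

Now consider any directed graph on a finite set $V\subset\mathbb R^d$. Say that $v$ *leads to* $v'$ if there is a directed path from $v$ to $v'$, possibly of length zero. A point of $B\subset V$ is *extreme* in $B$ if it is not a convex combination of other points of $B$. A nonempty set $B$ is a *trap* if, for every $v'\in B$, some non-extreme point of $B$ leads to $v'$. The simplest trap consists of three collinear points, the middle one leading to both ends.

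### 2.3. The Basic Lemma

For $r\in(0,\infty)^d$, write $r^v=\prod_i r_i^{v_i}$. A *gain* is a function of the form

$$(3)\qquad U(r)=\sum_{\text{arcs }(v,v')}f(v,v')\,(r^{v'}-r^{v}),\qquad f\ge 0 .$$

A *spread* is an array $\mu(v,v')\ge0$, indexed by pairs of distinct points of $V$, such that $\sum_{v'}\mu(v,v')(v'-v)=0$ for every $v$. Since $r^v$ is convex in $v$, Jensen's inequality gives

$$(4)\qquad U_\mu(r)\equiv\sum_{v,v'}\mu(v,v')\,(r^{v'}-r^v)\ \ge\ 0\quad\text{for all }r .$$

**Lemma:** For a directed graph on a finite set $V\subset\mathbb R^d$, the following are equivalent.

(i) Every gain that is nonnegative for all $r$ is identically zero.

(ii) There is no trap.

(iii) Some strictly convex $\varphi:\mathbb R^d\to\mathbb R$ satisfies $\varphi(v)\ge\varphi(v')$ on every arc $(v,v')$.

If these conditions fail, some nonzero gain equals $U_\mu$ for a spread $\mu$. If they hold and the graph has no directed cycle, $\varphi$ can be chosen one-to-one on $V$. □

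*Proof.* **(i) ⇒ (ii).** Suppose that $B$ is a trap, and let $E$ be its set of extreme points. For each $b\in E$, choose a non-extreme point $a(b)\in B$ that leads to $b$. Write it as a convex combination $a(b)=\sum_{b'\in E}\lambda(b,b')\,b'$. The stochastic matrix $\lambda$ has a stationary distribution $\sigma$. Define

$$U(r)=\sum_{b\in E}\sigma(b)\big[r^b-r^{a(b)}\big]=\sum_{b\in E}\sigma(b)\sum_{b'\in E}\lambda(b,b')\big[r^{b'}-r^{a(b)}\big].$$

The two expressions agree by stationarity. The first is a gain, because each bracket telescopes along a path from $a(b)$ to $b$. The second equals $U_\mu$ for a spread $\mu$, so $U\ge0$. Distinct monomials are linearly independent, and the coefficient of $r^b$ is $\sigma(b)$ for $b\in E$. Hence $U$ is not identically zero. This proves the implication and the first supplementary claim.

**(ii) ⇒ (iii).** Put $B_1=V$. Given a nonempty $B_i$, let $E_i$ consist of the points of $B_i$ to which no non-extreme point of $B_i$ leads, and put $B_{i+1}=B_i\setminus E_i$. By (ii), $E_i$ is nonempty, so the sets $E_i$ partition $V$. Every point of $E_i$ is extreme in $B_i$, since it leads to itself.

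Let $M>1$ and set $h=M^{-i}$ on $E_i$. Consider an arc $(v,v')$ with $v'\in E_i$. If $v\in B_i$, then $v\in E_i$, because any point leading to $v$ also leads to $v'$. Otherwise $v$ was removed at an earlier step. In both cases $h(v)\ge h(v')$.

Now suppose that $v\in E_i$ is a convex combination $\sum\lambda(v')v'$ of points of $V\setminus\{v\}$. Since $v$ is extreme in $B_i$, the weight that $\lambda$ puts outside $B_i$ is positive. For each $v$ the possible $\lambda$ form a compact set, so this weight is at least some $\kappa>0$, uniformly in $v$ and $\lambda$. If $M>1/\kappa$, then

$$(5)\qquad \sum_{v'}\lambda(v')h(v')\ \ge\ \kappa M^{1-i}\ >\ h(v).$$

By the same compactness, the strict inequality between the two ends of (5) survives small perturbations of $h$. In particular it holds for $h-\varepsilon\|\cdot\|^2$ when $\varepsilon>0$ is small. That function therefore agrees on $V$ with its lower convex envelope. The envelope is a maximum of finitely many affine functions, so it extends to a convex function on $\mathbb R^d$. Adding back $\varepsilon\|\cdot\|^2$ gives $\varphi$.

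If there is no directed cycle, some one-to-one function on $V$ decreases along every arc. Adding a small multiple of it to $h$ before extending makes $\varphi$ one-to-one on $V$.

**(iii) ⇒ (i).** Let $U=\sum_v u(v)r^v$ be a nonzero gain, so that $u(v)$ is the flow $f$ into $v$ minus the flow out of $v$. Let $\alpha=\max\{\varphi(v):u(v)\neq0\}$. No arc enters the set $\{\varphi\ge\alpha\}$ from outside, so the sum of $u$ over this set is at most zero. Hence some $v^*$ has $\varphi(v^*)=\alpha$ and $u(v^*)<0$.

By strict convexity, $v^*$ is not a convex combination of the other points $v$ with $u(v)\ne0$. So there is a vector $\theta$ with $\theta\cdot v^*>\theta\cdot v$ for all such $v$. Take $r_i=\exp(k\theta_i)$ and let $k\to\infty$. The term $u(v^*)r^{v^*}$ eventually outweighs all the others, and $U(r)<0$.

Q. E. D.

### 2.4. Discussion

*Earlier Complete Class Theorems*

Threshold characterizations concern a single welfare contrast; see Karlin and Rubin (1956), Manski and Tetenov (2007), and Hirano and Porter (2009). With several contrasts, conditioning arguments like those of Matthes and Truax (1967) require each decision to be monotone in its own evidence when the other data are held fixed. Cohen and Sackrowitz (2005) study admissibility for simultaneous one-sided tests. Examples below show that monotonicity cell by cell does not suffice for treatment choice.

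Brown (1981) gives a general complete class for finite sample spaces in terms of stepwise Bayes procedures. Membership in that class turns on the existence of a suitable sequence of priors, whereas the conditions here involve finitely many linear inequalities. Montiel Olea, Qiu, and Stoye (2025) show that every rule is undominated in a class of partially identified normal problems. The problems studied here are point identified.

*Sources of the Argument*

Sending the parameter to infinity along a separating direction is the device that Birnbaum (1955) and Stein (1956) used for convex acceptance regions. The polynomials (4) are sums of arithmetic-geometric mean forms, studied by Reznick (1989). Representing a rule by a graph on samples with one extra observation follows the one-inclusion graph of Haussler, Littlestone, and Warmuth (1994).

The closest mathematical antecedent is Blekherman et al. (2022). They show that log-convexity accounts for all binomial inequalities among the moments of a measure on the nonnegative orthant. A Bayes rule in Section 3 compares two such moments, so their result helps to explain why convexity is the relevant restriction.

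## 3. Using Covariate Information to Evaluate an Innovation

### 3.1. The Setting

Outcomes are binary and $T=\{0,1\}$. The status quo $t=0$ has a known success probability $c_\xi\in(0,1)$ in cell $\xi$. An experiment draws $N$ subjects at random, gives them the innovation $t=1$, and records their covariates and outcomes. The state of nature is the joint distribution $\pi$ of $(x,y(1))$. Every strictly positive $\pi$ is feasible, so the covariate distribution is unknown.

Successes favor the innovation and failures favor the status quo. Accordingly, let $s_{1\xi}$ and $s_{0\xi}$ be the numbers of successes and failures in cell $\xi$. Define

$$r_{1\xi}=(1-c_\xi)\,\pi(\xi,1),\qquad r_{0\xi}=c_\xi\,\pi(\xi,0).$$

Assigning cell $\xi$ to treatment $t$ contributes $c_\xi\pi(\xi,1)+r_{t\xi}$ to welfare. The multinomial probability of $s$ is $C(s)r^s$, where $C(s)>0$ does not depend on the state. Hence

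$$(6)\qquad W(z,\pi)=\sum_\xi c_\xi\,\pi(\xi,1)+\sum_{t,\xi,s}C(s)\,z(t,\xi,s)\,r^{s+e_{t\xi}} .$$

### 3.2. The Undominated Rules

**Proposition 1:** In the setting of Section 3.1, the following are equivalent for every $N$, every finite $X$, and every rule $z$.

(a) Rule $z$ is undominated.

(b) Rule $z$ is convex.

(c) The graph of $z$ has no trap. □

*Proof.* Any rule $z'$ is obtained from $z$ by transferring shares away from treatments that $z$ uses. By (6), $W(z',\pi)-W(z,\pi)$ is therefore a gain for the graph of $z$. Conversely, every gain has a small positive multiple that is produced by feasible transfers.

Gains are homogeneous of degree $N+1$ in $r$, and the feasible values of $r$ meet every ray of the positive orthant. Thus $z$ is undominated if and only if condition (i) of the Lemma holds. The Lemma gives the result.

Q. E. D.

The set of undominated rules does not depend on the status quo success probabilities. When every $c_\xi=1/2$, the problem is binary classification under 0–1 loss. So Proposition 1 also describes all admissible classification algorithms on a finite domain.

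*No Covariates*

With one cell, the vertices lie on a line. Strict convexity makes $\varphi(s+e_1)-\varphi(s+e_0)$ strictly increasing in the number of successes. A convex rule therefore has a threshold, with a fractional allocation at no more than one sample. Quadratic potentials generate all such rules. This recovers Proposition 1 of Manski (2003).

*A Monotone Rule That Is Dominated*

Let $X=\{a,b\}$, $c_a=c_b=1/2$, and $N=4$. Ignore the covariate, adopt the innovation after three or more successes, reject it after one or none, and split the population evenly after exactly two. This is the minimax-regret rule for the problem without covariates (Manski, 2003, Table 1). It is a threshold rule in each cell's own successes.

Consider the vertices with two observations in cell $a$ and three in cell $b$, labeled by their numbers of successes $(i,j)$. Because ties are split, arcs run in both directions between adjacent vertices with $i+j=2$ and $i+j=3$. Hence there are paths

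$$(1,1)\to(1,2)\to(0,2)\qquad\text{and}\qquad(1,1)\to(2,1)\to(2,0),$$

and $\{(0,2),(1,1),(2,0)\}$ is a trap. Sending equal flows along the two paths raises expected welfare by a positive multiple of

$$P(x=a)^2\,P(x=b)^3\,(1-p_b)\,(p_a-p_b)^2,$$

where $p_\xi$ is the success probability of the innovation in cell $\xi$.

*A Known Covariate Distribution*

Convexity remains necessary if the planner knows the covariate distribution. Arcs preserve the vector $m$ of cell sizes $m_\xi=v_{0\xi}+v_{1\xi}$, so a nonnegative nonzero gain is a sum of gains $U_m$. Choose $m$ extreme among those with $U_m\ne0$. Multiplying $r_{0\xi}$ and $r_{1\xi}$ by $\exp(k\theta_\xi)$, for a suitable $\theta$ and $k\to\infty$, shows that $U_m\ge0$.

This gain is $\prod_\xi P(x=\xi)^{m_\xi}$ times a nonzero function of the success probabilities. A non-convex rule is therefore dominated under each fixed covariate distribution with full support. I do not claim that convexity is sufficient in that case.

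### 3.3. Repairing a Dominated Rule

Manski (2003, footnote 4) points out that knowing a rule to be dominated is of limited use unless one can find an undominated rule that improves on it. In the present setting this can always be done.

Let $w_z(v)$ be the coefficient of $r^v$ in the last sum of (6); it is linear in $z$. Given $z$, consider the following linear program in a rule $z'$ and a spread $\mu$:

$$(7)\qquad \max_{z',\mu}\ \sum_v\|v\|^2\,w_{z'}(v)\quad\text{subject to}\quad w_{z'}(v)-w_z(v)=\sum_{v'}\big[\mu(v',v)-\mu(v,v')\big]\ \text{ for all }v .$$

**Proposition 2:** Consider the setting of Section 3.1.

(a) Program (7) has a solution. Every solution $z'$ is undominated and is at least as good as $z$ in every state. Rule $z$ is undominated if and only if it is itself a solution.

(b) Let the rules be given as tables of rational numbers, and let the $c_\xi$ be rational. Whether a rule is dominated can be decided in polynomial time. Deciding whether one given rule dominates another is co-NP-hard, even when $N=3$. □

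*Proof.* (a) The pair $(z,0)$ is feasible and the objective is bounded, so a solution $(z',\mu)$ exists. The constraints say that $W(z',\pi)-W(z,\pi)=U_\mu(r)$, which is nonnegative by (4).

Suppose that $z'$ were dominated. By the Lemma, some rule $z''$ would improve on it by $U_{\mu'}$, for a nonzero spread $\mu'$. Then $(z'',\mu+\mu')$ would be feasible, and the objective would rise by $\sum\mu'(v,v')\|v'-v\|^2>0$. So every solution is undominated. If $z$ is undominated, then $U_\mu=0$ and $w_{z'}=w_z$, so $z$ is a solution.

(b) Program (7) has size polynomial in the input, which gives the first claim. For the second, it is co-NP-complete to decide whether a symmetric integer matrix $M$ is *copositive*, meaning that $\rho'M\rho\ge0$ for all $\rho\ge0$ (Murty and Kabadi, 1987). Given $M\neq0$, let $X$ index its rows, set every $c_\xi=1/2$, and fix a cell $a$. Put $Q(r)=\sum_{\xi,\eta}M_{\xi\eta}r_{1\xi}r_{1\eta}$, and let $h(s)$ be the coefficients of the cubic $(r_{1a}-r_{0a})Q(r)$.

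Let $z\equiv1/2$. Obtain $z'$ by adding $\varepsilon h(s)/C(s)$ to the innovation's share in cell $a$, with $\varepsilon>0$ small enough for feasibility. By (6),

$$W(z',\pi)-W(z,\pi)=\varepsilon\,(r_{1a}-r_{0a})^2\,Q(r).$$

Thus $z'$ dominates $z$ if and only if $M$ is copositive.

Q. E. D.

## 4. Stratified Experiments with Any Number of Treatments

### 4.1. The Setting

Now $T$ is any finite set with at least two elements, and the mean response to every treatment is unknown. The planner knows the cell probabilities $P(\xi)>0$. The experiment assigns a fixed number $N_{t\xi}\ge1$ of randomly drawn members of cell $\xi$ to treatment $t$. This is the stratified design of Manski (2003, Section 5). Let $s_{t\xi}$ be the sum of the outcomes in stratum $(t,\xi)$.

### 4.2. Count Outcomes

**Proposition 3:** Let outcomes in stratum $(t,\xi)$ be Poisson with mean $r_{t\xi}$, all positive values being feasible. Rule $z$ is undominated if and only if, for every $k\ge0$, some strictly convex function satisfies (2) at all samples with $|s|=k$. □

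*Proof.* With $C(s)=\prod N_{t\xi}^{s_{t\xi}}/s_{t\xi}!$, expected welfare is

$$W(z,r)=\exp\Big(-\sum_{t,\xi}N_{t\xi}r_{t\xi}\Big)\sum_{t,\xi,s}P(\xi)\,C(s)\,z(t,\xi,s)\,r^{s+e_{t\xi}} .$$

Let $G_k$ be the finite part of the graph of $z$ that comes from samples with $|s|=k$. If the condition fails for some $k$, the Lemma gives a nonnegative nonzero gain for $G_k$. A small multiple of it yields a rule that dominates $z$.

Conversely, suppose that $z'$ dominates $z$. Apart from the exponential factor, the welfare difference is a power series $\sum_kU_k(r)$ that converges everywhere. Here $U_k$ is a gain for $G_k$, homogeneous of degree $k+1$. Let $k$ be the first index with $U_k\ne0$. Replacing $r$ by $\varepsilon r$ and letting $\varepsilon\to0$ shows that $U_k\ge0$. By the Lemma, the condition fails at $k$.

Q. E. D.

### 4.3. Binary Outcomes

Let outcomes be binary, with unrestricted success probabilities $p_{t\xi}\in(0,1)$. Define the odds $r_{t\xi}=p_{t\xi}/(1-p_{t\xi})$. Put $L(p)=\prod(1-p_{t\xi})^{N_{t\xi}}$ and $C(s)=\prod\binom{N_{t\xi}}{s_{t\xi}}$. The probability of sample $s$ is $L(p)C(s)r^s$, so

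$$(8)\qquad W(z,p)=L(p)\sum_{t,\xi,s}P(\xi)\,C(s)\,z(t,\xi,s)\,\frac{r^{s+e_{t\xi}}}{1+r_{t\xi}} .$$

The denominators prevent a direct appeal to the Lemma. They can be cleared by making transfers at four adjacent samples together. Say that $z$ assigns $t$ *firmly* at $(\xi,s)$ if, for every $t'\ne t$, the four vectors

$$(9)\qquad s,\qquad s+e_{t\xi},\qquad s+e_{t'\xi},\qquad s+e_{t\xi}+e_{t'\xi}$$

are feasible samples and $z(t,\xi,\cdot)=1$ at each. A firm decision survives one more success for the chosen treatment, for a rival, or for both.

**Proposition 4:** Consider a stratified experiment with binary outcomes.

(a) Every tie-free convex rule is undominated.

(b) If $z$ is undominated, some tie-free convex rule makes every assignment that $z$ makes firmly.

(c) If $z$ is undominated, it does not give positive shares of cell $\xi$ to both $t$ and $t'$ at both of two feasible samples $s+e_{t\xi}$ and $s+e_{t'\xi}$. □

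Part (c) implies that an undominated rule is firm wherever the vectors (9) are feasible and its allocation is constant on them for all pairs of treatments.

*Proof.* (a) Let $z$ have a tie-free, strictly convex potential $\varphi$. Let $z'\ne z$, and let $k$ be the smallest value of $|s|$ at which the two rules differ. Set $r=\varepsilon\rho$ and let $\varepsilon\to0$. By (8),

$$\varepsilon^{-(k+1)}\big[W(z',p)-W(z,p)\big]\ \to\ U(\rho)\equiv\sum_{|s|=k}\sum_{t,\xi}P(\xi)\,C(s)\,\big[z'(t,\xi,s)-z(t,\xi,s)\big]\,\rho^{s+e_{t\xi}} .$$

This is a gain for the graph of $z$, with positive flow on some arc. Since $\varphi$ falls strictly along every arc, the coefficients of $U$ satisfy $\sum_v u(v)\varphi(v)<0$. So $U\neq0$, and the Lemma gives a $\rho$ with $U(\rho)<0$. For small $\varepsilon$, rule $z'$ is strictly worse than $z$ in the corresponding state.

(c) Suppose that $z$ gives such shares. Transfer the share $\varepsilon/C(s+e_{t\xi})$ from $t'$ to $t$ at sample $s+e_{t\xi}$, and the share $\varepsilon/C(s+e_{t'\xi})$ from $t$ to $t'$ at sample $s+e_{t'\xi}$. Welfare changes by

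$$\varepsilon\,P(\xi)\,L(p)\,r^s\,(r_{t\xi}-r_{t'\xi})(p_{t\xi}-p_{t'\xi}).$$

This is nonnegative, and positive when $p_{t\xi}\ne p_{t'\xi}$. So $z$ is dominated.

(b) Form a graph $G$ on all the points $s+e_{t\xi}$, keeping only the arcs from $s+e_{t\xi}$ to $s+e_{t'\xi}$ that come from firm assignments. Consider one such arc. At each of the four samples $s'$ in (9), transfer the share $f/[P(\xi)C(s')]$ from $t$ to $t'$. Welfare changes by

$$(10)\qquad f\,L(p)\,(p_{t'\xi}-p_{t\xi})\,r^s(1+r_{t\xi})(1+r_{t'\xi})=f\,L(p)\,\big(r^{s+e_{t'\xi}}-r^{s+e_{t\xi}}\big).$$

These transfers can be made simultaneously on all arcs when the flows are small. So $L(p)$ times a small multiple of any gain for $G$ is a feasible change in welfare. Since $z$ is undominated, $G$ satisfies condition (i) of the Lemma.

Suppose that $G$ had a directed cycle. By (10), sending a small constant flow around it would give a rule with the same welfare as $z$, and hence an undominated rule. For any arc of the cycle, that rule would give positive shares to both $t$ and $t'$ at all four samples (9), contrary to (c). So $G$ has no directed cycle.

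The Lemma now gives a strictly convex $\varphi$ that is one-to-one on the vertices and does not rise along the arcs of $G$. Assign each cell to the treatment that maximizes $\varphi(s+e_{t\xi})$. This is a tie-free convex rule, and it makes every firm assignment of $z$.

Q. E. D.

*The Remaining Gap*

Proposition 4 falls short of an exact characterization, because it does not settle which decisions are acceptable where a rule is not firm. For many rules these samples are rare. Suppose that $z$ assigns each cell to a single treatment, and keeps that treatment when it gains a success or a rival loses one in that cell.

The assignment of $t$ at $(\xi,s)$ can then fail to be firm in only two ways. Either some stratum of the cell has no failures, or one more success for some rival $t'$ overturns it. Given $t$, $t'$, and the other counts, the second event occurs for at most one value of $s_{t'\xi}$. So the probability of a decision that is not firm is at most

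$$|T|\sum_t\max_k P(s_{t\xi}=k).$$

In any fixed state, this bound is of order $(\min_t N_{t\xi})^{-1/2}$.

### 4.4. Which Ways of Pooling Are Dominated?

I continue with binary outcomes and consider two families of rules.

An *empirical welfare rule* is specified by a set $\Pi$ of policies $\tau:X\to T$, weights $\omega_{t\xi}>0$, and penalties $\kappa(\tau)$. It chooses the policy that maximizes $\sum_\xi\omega_{\tau(\xi)\xi}\,s_{\tau(\xi)\xi}-\kappa(\tau)$, breaking ties by a fixed ordering of $\Pi$. Manski's CES rules are the cases in which $\omega_{t\xi}=P(\xi)/N_{t\xi}$, $\kappa=0$, and $\Pi$ contains all policies that depend on a chosen part of the covariates.

A *smoothing rule* is defined for two treatments and a balanced design, $N_{t\xi}=n$. Let $\Delta_\xi(s)=s_{1\xi}-s_{0\xi}$, and let $K$ be a real matrix indexed by $X\times X$. The rule assigns cell $\xi$ to treatment 1 if $(K\Delta)_\xi>0$, and to treatment 0 otherwise.

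**Proposition 5:** Consider a stratified experiment with binary outcomes.

(a) Every empirical welfare rule is undominated among all rules.

(b) If $K$ is symmetric and positive semidefinite, the smoothing rule is undominated for every $n$.

(c) If $K$ has a negative principal minor, the smoothing rule is dominated for all sufficiently large $n$.

In particular, a symmetric $K$ gives an undominated rule for every $n$ if and only if it is positive semidefinite. □

*Proof.* (a) The sample space is finite, so a small change in $\kappa$ makes the chosen policy the unique maximizer at every sample. Define the convex function

$$\varphi(v)=\max_{\tau\in\Pi}\Big[-\kappa(\tau)-\sum_\xi\sum_{t\ne\tau(\xi)}\omega_{t\xi}\,v_{t\xi}\Big].$$

The bracket differs from the rule's criterion by a term that does not depend on $\tau$. Adding $e_{t\xi}$ leaves the bracket unchanged if $\tau(\xi)=t$ and lowers it otherwise. Hence $\varphi(s+e_{t\xi})=\varphi(s)$ for the chosen treatment, and $\varphi(s+e_{t\xi})<\varphi(s)$ for all others. Apply Proposition 4(a).

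(b) The function $\varphi(v)=\Delta(v)'K\Delta(v)-\varepsilon\sum_\xi v_{1\xi}$ is convex, and

$$\varphi(s+e_{1\xi})-\varphi(s+e_{0\xi})=4\,(K\Delta(s))_\xi-\varepsilon .$$

For small $\varepsilon>0$ it is a tie-free potential. Apply Proposition 4(a).

(c) A principal submatrix with negative determinant has a negative real eigenvalue. Extending its eigenvector by zeros gives $\delta\ne0$ with $\delta_\xi(K\delta)_\xi<0$ whenever $\delta_\xi\ne0$. After perturbing the nonzero entries to rationals and rescaling, we may take $\delta$ to be an integer vector with

$$(11)\qquad \delta_\xi(K\delta)_\xi<0\quad\text{and}\quad|(K\delta)_\xi|>|K_{\xi\xi}|\qquad\text{whenever }\delta_\xi\ne0 .$$

Let $m=1+\max_\xi|\delta_\xi|$ and $n\ge2m$. Define $v^+$ and $v^-$ by $v^\pm_{1\xi}=m\pm\delta_\xi$ and $v^\pm_{0\xi}=m\mp\delta_\xi$. All their entries lie between $1$ and $n-1$. Suppose that the rule is undominated. Let $\varphi$ be the potential supplied by Proposition 4(b), and let $g$ be a subgradient of $\varphi$ at $v^+$.

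If $\delta_\xi>0$, take $s=v^+-e_{0\xi}$. At the four samples (9), the index $(K\Delta)_\xi$ equals $2(K\delta)_\xi+jK_{\xi\xi}$ for some $j\in\{0,1,2\}$. This is negative by (11), so treatment 0 is assigned firmly. Therefore

$$\varphi(v^+)>\varphi(v^+-e_{0\xi}+e_{1\xi})\ge\varphi(v^+)+g_{1\xi}-g_{0\xi},$$

and $g_{1\xi}<g_{0\xi}$. If $\delta_\xi<0$, the same argument with $s=v^+-e_{1\xi}$ gives $g_{1\xi}>g_{0\xi}$. It follows that

$$\varphi(v^-)\ \ge\ \varphi(v^+)-2\sum_\xi\delta_\xi\,(g_{1\xi}-g_{0\xi})\ >\ \varphi(v^+).$$

The vector $-\delta$ also satisfies (11), and it gives $\varphi(v^+)>\varphi(v^-)$. This is a contradiction.

Q. E. D.

*Pooling with Neighbors*

Suppose that each cell is pooled equally with its neighbors, so that $K$ is a symmetric 0–1 matrix with unit diagonal. If the neighbor relation is transitive, the rule pools within the blocks of a partition. Then $K$ is positive semidefinite and the rule is undominated.

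Otherwise there are three cells such that the second neighbors the other two, which do not neighbor each other. On these cells take $\delta=(4,-6,4)$, which gives $K\delta=(-2,2,-2)$ there. Condition (11) holds with $m=7$. Thus every such rule with overlapping neighborhoods is dominated for all $n\ge14$.

The shape of a kernel matters in the same way. A Gaussian kernel always gives a positive semidefinite matrix. An Epanechnikov kernel does not: three equally spaced cells half a bandwidth apart give a negative principal minor. These findings parallel Cohen's (1966) description of the admissible linear estimators of a normal mean under square loss.

*Testing Before Pooling*

Manski (2003) criticizes the practice of conditioning on covariates only after a test rejects homogeneity. Convexity does not exclude this practice. In the balanced two-treatment design, let $\bar\Delta$ be the mean of the $\Delta_\xi$, let $H=\sum_\xi(\Delta_\xi-\bar\Delta)^2$, and fix a critical value $H_0$. The function

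$$\varphi(v)=|X|\,\bar\Delta(v)^2+\max\{H(v),H_0\}-\varepsilon\sum_\xi v_{1\xi}$$

is convex. For small $\varepsilon>0$ it generates a tie-free rule, which is therefore undominated. This rule follows the sign of $\bar\Delta$ when $H\le H_0$ and the sign of $\Delta_\xi$ when $H>H_0$, except possibly where one more success in cell $\xi$ would reverse the test. A case against such rules must rest on a stronger criterion than dominance, such as maximum regret.

## 5. Normal Estimates and Constrained Choice

Large-sample analyses of treatment choice commonly replace the data by an estimate $\hat\theta\sim N(\theta,\Sigma)$; see Hirano and Porter (2009). Let $\theta\in\mathbb R^d$ be unrestricted, and let $\Sigma$ be known and positive definite. The planner chooses from a finite menu $A\subset\mathbb R^d$, possibly with randomization, and policy $a$ yields welfare $a\cdot\theta$. The menu may reflect a budget or restrictions on the use of covariates.

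The statistic $s=\Sigma^{-1}\hat\theta$ has density $q(s)\exp(\theta\cdot s-\theta'\Sigma^{-1}\theta/2)$, where $q$ is its density at $\theta=0$. The gradient of the potential now replaces the effect of one more observation.

**Proposition 6:** Let $Z_a$, $a\in A$, be disjoint compact sets of values of $s$. There is an undominated rule that chooses each $a$ throughout a neighborhood of $Z_a$ if and only if some continuously differentiable convex $\varphi$ satisfies

$$(12)\qquad (a-a')\cdot\nabla\varphi(s)>0\qquad\text{for all }a,\text{ all }s\in Z_a,\text{ and all }a'\ne a.\qquad\square$$

*Proof.* Suppose that (12) holds. By compactness, we may make $\varphi$ strictly convex and enlarge each $Z_a$ to a compact neighborhood while preserving (12). Let $B$ be a closed ball containing these sets in its interior. For $k>0$, define a prior by setting $\theta(u)=k\nabla\varphi(u)$ and drawing $u\in B$ with density proportional to

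$$\exp\big\{k[\varphi(u)-u\cdot\nabla\varphi(u)]+\theta(u)'\Sigma^{-1}\theta(u)/2\big\}.$$

The posterior density of $u$ is proportional to $\exp\{-kD(s,u)\}$, where $D(s,u)=\varphi(s)-\varphi(u)-\nabla\varphi(u)\cdot(s-u)$. This function is continuous and nonnegative, and it vanishes exactly when $u=s$. So the posterior concentrates at $s$ as $k\to\infty$, uniformly on $\bigcup_aZ_a$, and $E[\theta\mid s]/k\to\nabla\varphi(s)$ uniformly there. For large $k$, the Bayes rule chooses $a$ on $Z_a$.

For $a\ne a'$, strict convexity ensures that $(a-a')\cdot\theta$ is not constant under the prior. The derivative of $E[(a-a')\cdot\theta\mid s]$ in the direction $a-a'$ is the posterior variance of $(a-a')\cdot\theta$, which is positive. Ties therefore have measure zero. The Bayes rule is unique almost everywhere, and so it is undominated.

Now suppose that no $\varphi$ satisfies (12). Let $Z$ be the disjoint union of one copy of $Z_a$ for each pair $(a,a')$ with $a'\ne a$. The left sides of (12) form a convex cone of continuous functions on $Z$, which misses the open cone of strictly positive functions. By separation and the Riesz representation theorem, there are finite nonnegative measures $\mu_{aa'}$ on $Z_a$, not all zero, such that $\sum\int(a-a')\cdot\nabla\varphi\,d\mu_{aa'}\le0$ for every continuously differentiable convex $\varphi$. Taking $\varphi(s)=e^{\theta\cdot s}$ gives

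$$(13)\qquad \sum_{a\ne a'}(a'-a)\cdot\theta\int e^{\theta\cdot s}\,d\mu_{aa'}(s)\ \ge\ 0\quad\text{for all }\theta .$$

Let $z$ choose each $a$ on a neighborhood of $Z_a$. Let $b$ be a continuous probability density supported close to zero. At each $s$, transfer probability $\varepsilon(\mu_{aa'}*b)(s)/q(s)$ from $a$ to $a'$. This is feasible for small $\varepsilon$. It changes welfare by a positive function of $\theta$ times the left side of (13), so the new rule is at least as good as $z$.

On some ball, the new rule gives two policies $a$ and $a'$ probabilities bounded away from zero. Choose a continuous density $b_1$ and $\eta>0$ such that $b_1$ and its translate $b_2(s)=b_1(s-\eta(a'-a))$ are both supported in that ball. For small $\varepsilon'>0$, transfer $\varepsilon'b_2/q$ from $a$ to $a'$ and $\varepsilon'b_1/q$ from $a'$ to $a$. With $\beta=(a'-a)\cdot\theta$, welfare changes by a positive multiple of $\beta(e^{\eta\beta}-1)$. This is nonnegative, and positive when $\beta\ne0$. Hence $z$ is dominated.

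Q. E. D.

It is classical that normal posterior means are gradients of convex functions (Brown, 1971). Those functions are very special, being logarithms of Laplace transforms. Proposition 6 shows that, on compact sets away from its decision boundaries, an undominated rule is restricted by their convexity and by nothing else. Condition (12) is a strict form of the condition under which Rochet (1987) shows an allocation rule to be incentive compatible, with $s$ in the role of an agent's type.

## 6. Conclusion

Without covariates, undominated treatment choice requires a monotone response to the evidence. With covariates, it requires that the decisions for different groups respond to one convex potential. This requirement is exactly necessary and sufficient in the innovation problem with an unknown covariate distribution and, for each total count, in stratified Poisson experiments. In stratified binary experiments and with normal estimates, it characterizes undominated behavior in the more limited senses of Propositions 4 and 6.

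I have not obtained an exact characterization for stratified binary experiments, or a finite-sample one for general real-valued outcomes. The sufficiency proofs use extreme states of nature, so a planner who rules out such states may be able to discard further rules. The welfare gains from repairing dominated rules also remain to be measured in applications.

## References

Birnbaum, A. (1955), "Characterizations of Complete Classes of Tests of Some Multiparametric Hypotheses, with Applications to Likelihood Ratio Tests," *Annals of Mathematical Statistics*, 26, 21–36.

Blekherman, G., F. Rincón, R. Sinn, C. Vinzant, and J. Yu (2022), "Moments, Sums of Squares, and Tropicalization," arXiv:2203.06291.

Brown, L. (1971), "Admissible Estimators, Recurrent Diffusions, and Insoluble Boundary Value Problems," *Annals of Mathematical Statistics*, 42, 855–903.

Brown, L. (1981), "A Complete Class Theorem for Statistical Problems with Finite Sample Spaces," *Annals of Statistics*, 9, 1289–1300.

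Cohen, A. (1966), "All Admissible Linear Estimates of the Mean Vector," *Annals of Mathematical Statistics*, 37, 458–463.

Cohen, A. and H. Sackrowitz (2005), "Decision Theory Results for One-Sided Multiple Comparison Procedures," *Annals of Statistics*, 33, 126–144.

Haussler, D., N. Littlestone, and M. Warmuth (1994), "Predicting {0,1}-Functions on Randomly Drawn Points," *Information and Computation*, 115, 248–292.

Hirano, K. and J. Porter (2009), "Asymptotics for Statistical Treatment Rules," *Econometrica*, 77, 1683–1701.

Karlin, S. and H. Rubin (1956), "The Theory of Decision Procedures for Distributions with Monotone Likelihood Ratio," *Annals of Mathematical Statistics*, 27, 272–299.

Kitagawa, T. and A. Tetenov (2018), "Who Should Be Treated? Empirical Welfare Maximization Methods for Treatment Choice," *Econometrica*, 86, 591–616.

Koch, B., W. Chou, A. Bibaut, and N. Kallus (2026), "Policy Learning with Weak Signals," arXiv:2610.10167.

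Manski, C. (2003), "Statistical Treatment Rules for Heterogeneous Populations," cemmap working paper CWP03/03. A revised version appeared in *Econometrica*, 72 (2004), 1221–1246.

Manski, C. and A. Tetenov (2007), "Admissible Treatment Rules for a Risk-Averse Planner with Experimental Data on an Innovation," *Journal of Statistical Planning and Inference*, 137, 1998–2010.

Matthes, T. and D. Truax (1967), "Tests of Composite Hypotheses for the Multivariate Exponential Family," *Annals of Mathematical Statistics*, 38, 681–697.

Montiel Olea, J., C. Qiu, and J. Stoye (2025), "Decision Theory for Treatment Choice Problems with Partial Identification," arXiv:2312.17623.

Murty, K. and S. Kabadi (1987), "Some NP-Complete Problems in Quadratic and Nonlinear Programming," *Mathematical Programming*, 39, 117–129.

Reznick, B. (1989), "Forms Derived from the Arithmetic-Geometric Inequality," *Mathematische Annalen*, 283, 431–464.

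Rochet, J.-C. (1987), "A Necessary and Sufficient Condition for Rationalizability in a Quasi-Linear Context," *Journal of Mathematical Economics*, 16, 191–200.

Stein, C. (1956), "The Admissibility of Hotelling's T²-Test," *Annals of Mathematical Statistics*, 27, 616–623.

Stoye, J. (2009), "Minimax Regret Treatment Choice with Finite Samples," *Journal of Econometrics*, 151, 70–81.

Wald, A. (1950), *Statistical Decision Functions*, New York: Wiley.
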